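# An Exact Speed Limit for Tracking Cross-Correlation Features Between Two Nonstationary Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how fast the left and right principal singular subspaces of a cross-correlation matrix may move before the neural network based on the nonquadratic criterion (NQC) loses them. Let their angular speeds be at most $\omega_1$ and $\omega_2$, and let $\sigma_{r+1}/\sigma_r\le\gamma$. The NQC flow follows all such data if and only if $\operatorname{arsinh}\omega_1+\operatorname{arsinh}\omega_2\le\ln(1/\gamma)$, and its worst-case error has a closed form. The dimensions, the condition number and all other time variation of the matrix play no role. The same law is exact for the orthonormalized algorithm at a fixed learning rate, under a mild restriction on the speeds. It is asymptotically exact for the original batch algorithm. Finally, in the worst case over dimensions, no randomized tracker using one round of matrix–vector products per step improves on the NQC algorithm with unit learning rate.

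**Index Terms**—Cross-correlation neural network, learning rate, loss of lock, minimax error, nonquadratic criterion (NQC), subspace tracking.

## I. INTRODUCTION

The features shared by two data streams are described by the principal singular subspaces (PSS) of their cross-correlation matrix $C$. Diamantaras and Kung [2] extracted them with two coupled Hebbian networks. Feng, Zhang and Bao [1] used instead the criterion

$$-\ln\det(U^TCV)+\tfrac12\operatorname{tr}(U^TU+V^TV),$$

a two-stream relative of the criterion of Miao and Hua [3]. Its gradient is insensitive to the scale of the data. The network of [1] is intended for tracking, but it is analyzed only for constant $C$ and an infinitesimal learning rate.

Guarantees for moving subspaces have since been obtained for other algorithms. Bienstock et al. [4] extended the noisy power method [5] to drifting covariance matrices and found the order of the minimax statistical error. Sasfi et al. [6] gave invariant error tubes for a Grassmannian gradient method. Chen and Ma [7] bounded the error of streaming power iteration under small drift. The conditions on the drift in these works are sufficient ones, and the guarantees of [4] and [6] depend on the spread of the signal singular values. For strongly convex problems, Madden et al. [8] found the exact tracking error of gradient descent, but that error is finite at every speed. We know of no exact threshold for the loss of a pair of singular subspaces.

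We therefore ask for the analogue of the hold-in range of a phase-locked loop. Each of the two networks learns from the output of the other, so fast motion in one stream should reduce the speed allowed in the other. We show that the exact tradeoff is

$$\operatorname{arsinh}\omega_1+\operatorname{arsinh}\omega_2\le\ln(1/\gamma).\tag{1}$$

Section III proves this for the NQC flow, and Section IV treats fixed learning rates. Section V shows that (1) also limits every tracker based on one round of products per step.

## II. PRELIMINARIES

### A. Notations, Properties, and Facts

Throughout, $C$ is a real $M\times N$ matrix, $1\le r<\min(M,N)$, and $0<\gamma<1$.

- $|z|$, $\|A\|$: Euclidean and spectral norms.
- $\mathcal L,\mathcal R$: Left and right $r$-dimensional PSS of $C$.
- $\mathcal U,\mathcal V$: Column spaces of the weights $U\in\mathbb R^{M\times r}$, $V\in\mathbb R^{N\times r}$.
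- $z_\parallel,z_\perp$: Projections of $z$ on $\mathcal L$ and $\mathcal L^\perp$, applied columnwise to matrices.
- $\angle(z,\mathcal L)$: Angle between a vector and a subspace.
- $\angle(\mathcal U,\mathcal L)$: Largest principal angle, $\max_{0\ne z\in\mathcal U}\angle(z,\mathcal L)$.
- $h(\theta)=\arctan(\gamma\tan\theta)$, with $h(\pi/2)=\pi/2$.
- $\eta\in(0,1]$: Learning rate, with $\beta=1-\eta$.

**Definition 2.1:** $C$ is *separated* if $\sigma_r>0$ and $\sigma_{r+1}\le\gamma\sigma_r$.

The next two properties are standard; see [9].

**Property 2.1:** The largest principal angle is a metric on $r$-dimensional subspaces, and $\angle(z,\mathcal L')\le\angle(z,\mathcal L)+\angle(\mathcal L,\mathcal L')$.

**Property 2.2:** If $C$ is separated and $\angle(\mathcal V,\mathcal R)\le\theta<\pi/2$, then $C\mathcal V$ has dimension $r$ and $\angle(C\mathcal V,\mathcal L)\le h(\theta)$. The same holds for $C^T$ with the two sides exchanged.

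**Fact 2.1:** Let $\omega_1,\omega_2>0$. The equations

$$\theta_1=h(\theta_2)+\arctan\omega_1,\qquad\theta_2=h(\theta_1)+\arctan\omega_2\tag{2}$$

have a solution in $[0,\pi/2)^2$ if and only if (1) holds. The smallest solution is given by

$$\tan\theta_i^*=\frac{2\kappa_i}{1+\sqrt{1-4\gamma\kappa_1\kappa_2}},\qquad\kappa_1=\frac{\omega_1+\gamma\omega_2}{1-\gamma^2},\quad\kappa_2=\frac{\omega_2+\gamma\omega_1}{1-\gamma^2}.\tag{3}$$

It satisfies $\gamma\tan\theta_1^*\tan\theta_2^*\le1$, that is, $\theta_1^*+h(\theta_2^*)\le\pi/2$. This inequality is strict when (1) is strict.

*Proof:* Put $t_i=\tan\theta_i$ and $s=1+\gamma t_1t_2$. Then (2) reads $t_1-\gamma t_2=\omega_1s$ and $t_2-\gamma t_1=\omega_2s$. Equivalently, $t_i=\kappa_is$ and $s=1+\gamma\kappa_1\kappa_2s^2$.

This quadratic has a real root exactly when $4\gamma\kappa_1\kappa_2\le1$. Its smaller root gives (3) and is at most 2, with equality only for a double root. With $\lambda=\ln(1/\gamma)$, the condition is

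$$\omega_1^2+\omega_2^2+2\omega_1\omega_2\cosh\lambda\le\sinh^2\lambda.$$

Writing $\omega_i=\sinh\zeta_i$ turns it into

$$[\cosh\lambda-\cosh(\zeta_1+\zeta_2)]\,[\cosh\lambda+\cosh(\zeta_1-\zeta_2)]\ge0,$$

which is (1). ∎

### B. Formulation of the Tracking Problem

Define

$$X=CV(U^TCV)^{-1},\qquad Y=C^TU(V^TC^TU)^{-1}.$$

The NQC flow [1, eq. (17)] and the batch algorithm [1, eq. (11)], written as an explicit gradient step, are

$$\dot U=X-U,\qquad\dot V=Y-V,\tag{4}$$

$$U(k+1)=\beta U(k)+\eta X(k),\qquad V(k+1)=\beta V(k)+\eta Y(k).\tag{5}$$

Since $U^TX=V^TY=I$, the flow preserves orthonormality. The batch algorithm does not. We also consider the *orthonormalized algorithm*, which replaces the two matrices in (5) by orthonormal bases of their column spaces after each step.

**Definition 2.2:** A continuous path of separated matrices is *admissible* for speeds $\omega_1,\omega_2>0$ if

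$$\angle(\mathcal L(t),\mathcal L(t'))\le\omega_1|t-t'|,\qquad\angle(\mathcal R(t),\mathcal R(t'))\le\omega_2|t-t'|.$$

A sequence of separated matrices is admissible for speeds $\delta_1,\delta_2\in(0,\pi/2)$ if $\mathcal L$ and $\mathcal R$ move by at most $\delta_1$ and $\delta_2$ per step.

The singular values, and the singular vectors within the PSS and within their complements, may change arbitrarily fast.

**Definition 2.3:** Start a rule from orthonormal bases of $\mathcal L(0)$ and $\mathcal R(0)$. Its errors are $\theta_1=\angle(\mathcal U,\mathcal L)$ and $\theta_2=\angle(\mathcal V,\mathcal R)$. Let $\Theta_i$ be the supremum of $\theta_i$ over all times and all admissible data. The rule *keeps lock* if $U^TCV$ never becomes singular for admissible data and $\Theta_1,\Theta_2<\pi/2$.

The choice of initial bases does not affect the subspaces. Our test data will be the *uniform rotation*

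$$C=Q(\alpha_1)\operatorname{diag}(1,\gamma)Q(\alpha_2)^T\oplus I_{r-1}\oplus0,\tag{6}$$

where $Q(\alpha)$ is a plane rotation, and $\alpha_i=\omega_it$ or $\alpha_i=\delta_ik$. On (6), all three rules leave $r-1$ columns fixed. The remaining columns $u,v$ stay in the plane. Write their polar angles as $\alpha_i-\vartheta_i$, and call $\vartheta_i$ the *lags*.

**Fact 2.2:** While the lags lie in $[0,\pi/2)$, they equal the errors. Identifying the plane with $\mathbb C$, the corresponding column of $X$ is

$$x=(1+j\tan\xi_1)\,u/|u|^2,\qquad\xi_1=\vartheta_1-h(\vartheta_2),\tag{7}$$

and symmetrically for $Y$. If a discrete rule keeps lock, its lags remain in $[0,\pi/2)$.

*Proof:* The vector $Cv$ has polar angle $\alpha_1-h(\vartheta_2)$, and $u^Tx=1$. This gives (7). The updated $u$ points between $u$ and $Cv$, so its lag behind $\mathcal L(k)$ lies in $[0,\pi/2)$. If the next rotation raised this lag to $\pi/2$ or more, some admissible rotation would make the error exactly $\pi/2$. ∎

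## III. SPEED LIMIT OF THE NQC FLOW

The inverse in $X$ couples all $r$ columns of the network. The following lemma bounds this coupling sharply, without assuming that $U$ is orthonormal.

**Lemma 3.1:** Suppose that $|U_\parallel q|\ge a$ for all unit $q\in\mathbb R^r$, and that $\|U_\perp\|\le b$. Suppose that $C\mathcal V$ has dimension $r$, with $\tan\angle(C\mathcal V,\mathcal L)\le e$ and $be<a$. Then $U^TCV$ is invertible. For a unit $q$, put $u=Uq$, $x=Xq$ and $p=u_\perp^Tx_\perp$. Then

$$|x_\parallel|\le\frac1{a-be},\qquad|x_\parallel|^2\le\frac{1-2p}{a^2-b^2e^2},\qquad p\le\frac{be}{a+be}.\tag{8}$$

The proof is in Appendix A.

By (7), the lags of the flow under uniform rotation satisfy

$$\dot\vartheta_1=\omega_1-\tan(\vartheta_1-h(\vartheta_2)),\qquad\dot\vartheta_2=\omega_2-\tan(\vartheta_2-h(\vartheta_1)),\qquad\vartheta(0)=0.\tag{9}$$

**Theorem 3.1:** For every $r,M,N$, the flow (4) keeps lock if and only if (1) holds.

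1. If (1) holds, all admissible data satisfy $\theta_i(t)\le\vartheta_i(t)<\theta_i^*$ for all $t$, and $\Theta_i=\theta_i^*$.
2. If (1) fails, the uniform rotation drives one of the errors to $\pi/2$ in finite time.

The proof is in Appendix B.

**Corollary 3.1:** For equal speeds $\omega$, the flow keeps lock if and only if $\omega\le(1-\gamma)/(2\sqrt\gamma)$. At this limit, $\tan\Theta_i=\gamma^{-1/2}$.

**Remark 3.1:** When both speeds are small, (1) restricts their sum. When both are large, it restricts their product, approximately to $4\omega_1\omega_2\le1/\gamma$.

**Remark 3.2:** Linearizing (9) predicts the steady errors $\kappa_i$ and no speed limit. By (3), $\tan\Theta_i$ lies between $\kappa_i$ and $2\kappa_i$. Lock is lost just beyond the speeds at which the linear prediction is wrong by a factor of two.

## IV. NQC LEARNING WITH A FIXED RATE

### A. Orthonormalized Implementation

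**Theorem 4.1:** Suppose that $\eta=1$, or that $\tan^2\delta_i\le\eta$ for $i=1,2$. For every $r,M,N$, the orthonormalized algorithm keeps lock if and only if (1) holds with

$$\omega_i=\eta^{-1}\tan\delta_i.$$

In that case $\Theta_i=\theta_i^*$.

The proof is in Appendix C.

**Remark 4.1:** At the rate $\eta=0.49$ used in [1], the hypothesis allows almost $35^\circ$ per step. At $\eta=1$, orthonormalization does not change the subspaces, and (5) is the two-sided power method. In that case the required one-step estimate is just the classical Property 2.2 combined with the triangle inequality.

### B. Batch Implementation

Without orthonormalization, a nearly singular $U^TCV$ inflates some weights, and inflated weights learn slowly. Their norms must therefore be controlled along with the angles.

**Theorem 4.2:** Let $0<\eta\le1/2$. The following statements hold for (5), uniformly in $r,M,N$.

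1. Fix $\gamma,\omega_1,\omega_2$ and let $\delta_i=\eta\omega_i$. If (1) is strict, lock is kept for all sufficiently small $\eta$, and $\Theta_i\to\theta_i^*$ as $\eta\to0$. If (1) fails, lock is lost for all sufficiently small $\eta$.
2. Let $\delta_1=\delta_2=\delta$ and
$$\Delta=\frac{\eta(1-\gamma)}{\sqrt{\eta+\gamma}}.$$
Lock is kept if $\sin\delta\le\Delta/10$, and lost if $\sin\delta>2\Delta$.

The proof is in Appendix D.

**Remark 4.2:** Part 2 covers the whole range of learning rates recommended in [1]. When $\gamma\le\eta$, the trackable speed per step is of order $\sqrt\eta$, which is much larger than $\eta$ for small rates.

## V. OPTIMALITY ANALYSIS

**Definition 5.1:** A *tracker with $\nu$ queries* knows $\gamma,\delta_1,\delta_2,\mathcal L(0)$ and $\mathcal R(0)$. At step $k$ it announces $r$-dimensional estimates $\mathcal U(k),\mathcal V(k)$ and chooses $\nu$ vectors on each side. It then receives their products with $C(k)$ or $C(k)^T$. It may use randomness, unlimited memory and unlimited computation.

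Algorithm (5) is a tracker with $r$ queries.

**Theorem 5.1:** Fix $\gamma,\delta_1,\delta_2$ and $\varepsilon>0$, and let $\omega_i=\tan\delta_i$. There are integers $K$ and $r_0$ with the following property. For all $r\ge r_0$, all $\nu$, and all sufficiently large $M=N$, there is a random admissible sequence on which every tracker with $\nu$ queries satisfies, with probability at least $1-\varepsilon$:

1. $\theta_i(K)\ge\theta_i^*-\varepsilon$ for both $i$, if (1) holds;
2. $\max_i\theta_i(K)\ge\pi/2-\varepsilon$, if (1) fails.

If $\delta_1=\delta_2$, one may take $r_0=1$.

The proof is in Appendix E. It follows the pattern of Nemirovsky and Yudin [10], which was adapted to moving minimizers in [8]. The use of random rotations to reduce adaptive algorithms to Krylov spaces appears in [11]. The new ingredient is a sequence of matrices that attains the exact two-sided constants.

**Corollary 5.1:** Among guarantees valid for all $r,M,N$, the NQC algorithm with $\eta=1$ has the largest possible region of speeds and the smallest possible errors. For equal speeds this holds for each fixed $r$, and the limit is

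$$\sin\delta\le\frac{1-\gamma}{1+\gamma}.$$

This follows from Theorems 4.1 and 5.1. Thus neither momentum nor any fixed number of additional neurons enlarges the region.

## VI. NUMERICAL EXAMPLES

The following values are evaluations of the formulas, not simulations.

**Example 1:** Simulation 1 of [1] has $r=6$ and $\gamma=0.01$. The flow keeps lock at equal speeds up to $4.95$ radians per unit time. If $\omega_2=1$, then $\omega_1$ may rise to about $20.7$. The ratio $\sigma_1/\sigma_6=100$ has no effect.

**Example 2:** Let $\gamma=1/4$ and $\eta=0.49$, with equal speeds. The orthonormalized algorithm has its threshold at about $20.2^\circ$ per step. The batch algorithm keeps lock at $10^\circ$, by (D.5) with $\tan\theta=3/4$. It loses lock above $20.2^\circ$, by (D.6). In high dimension, no tracker can guarantee lock above $\arcsin(3/5)\approx36.9^\circ$.

## VII. CONCLUSION

The two NQC networks share a single speed budget $\ln(\sigma_r/\sigma_{r+1})$, and a stream moving at speed $\omega$ uses $\operatorname{arsinh}\omega$ of it. This law is exact for the flow and, under the hypothesis of Theorem 4.1, for the orthonormalized algorithm. At unit learning rate it is optimal among trackers.

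The results concern keeping lock, not acquiring it from an arbitrary state. For the batch algorithm at a fixed $\eta\le1/2$, the equal-speed threshold for $\sin\delta$ is determined only within a factor of 20. The proof of Theorem 5.1 uses dimensions exponential in $K$. The recursive implementation of [1] is not covered.

## APPENDIX A
## PROOF OF LEMMA 3.1

The matrix $U_\parallel$ maps $\mathbb R^r$ onto the $r$-dimensional space $\mathcal L$, so $|U_\parallel^Tz_\parallel|\ge a|z_\parallel|$ for every $z$. For $z\in C\mathcal V$ we have $|z_\perp|\le e|z_\parallel|$, and hence

$$|U^Tz|\ge(a-be)|z_\parallel|.$$

This proves invertibility. Since $U^Tx=q$, it also proves the first bound.

Put $s=|x_\parallel|$. From $U_\parallel^Tx_\parallel=q-U_\perp^Tx_\perp$ we get

$$a^2s^2\le1-2p+b^2e^2s^2,$$

which is the second bound.

If $s\le1/(a+be)$, the third bound follows from $p\le bes$. Otherwise the second bound gives

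$$2p\le1-\frac{a-be}{a+be}=\frac{2be}{a+be}.\qquad∎$$

## APPENDIX B
## PROOF OF THEOREM 3.1

*The planar system.* Differentiating (9) gives a linear system for $\dot\vartheta$ with nonnegative off-diagonal coefficients. Both components start positive, so they stay positive while $\vartheta\in[0,\pi/2)^2$.

Suppose (1) holds. At a first time with $\vartheta_1=\theta_1^*$ and $\vartheta_2\le\theta_2^*$, we would have $\dot\vartheta_1\le0$, which is impossible. The same applies with the indices exchanged. Thus $\vartheta_i<\theta_i^*$ for all time, and $\vartheta$ increases to a solution of (2). This solution must be $\theta^*$.

Suppose (1) fails. Then $\vartheta$ has no limit in $[0,\pi/2)^2$, so one lag, say $\vartheta_1$, increases to $\pi/2$. If this took infinite time, (9) would give $\liminf\dot\vartheta_2\ge\omega_2>0$, contradicting $\vartheta_2<\pi/2$. This proves part 2.

*Comparison.* Assume (1) and fix $T$. Let $\vartheta^\varepsilon$ solve (9) with speeds $\omega_i+\varepsilon$ and initial values $\varepsilon$. For small $\varepsilon$, it exists on $[0,T]$, is positive, and satisfies $\gamma\tan\vartheta_1^\varepsilon\tan\vartheta_2^\varepsilon<1$.

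Consider any admissible data. Suppose $t_0\le T$ is the first time at which some $\theta_i$ equals $\vartheta_i^\varepsilon$, say for $i=1$. Put $\theta=\vartheta_1^\varepsilon(t_0)$ and $\phi=h(\vartheta_2^\varepsilon(t_0))$. Choose a unit $q$ such that

$$\chi(t)=\angle(U(t)q,\mathcal L(t_0))$$

equals $\theta$ at $t_0$.

By Property 2.2, Lemma 3.1 applies at $t_0$ with $a=\cos\theta$, $b=\sin\theta$ and $e=\tan\phi$. Differentiating $\sin^2\chi=|u_\perp|^2$ gives $ab\,\dot\chi(t_0)=p-b^2$. Therefore

$$\dot\chi(t_0)\le\frac{ae-b}{a+be}=-\tan(\theta-\phi).\tag{B.1}$$

On the other hand, Property 2.1 gives $\chi(t)\le\vartheta_1^\varepsilon(t)+\omega_1(t_0-t)$ for $t\le t_0$, with equality at $t_0$. Hence

$$\dot\chi(t_0)\ge\dot\vartheta_1^\varepsilon(t_0)-\omega_1=\varepsilon-\tan(\theta-\phi),$$

contradicting (B.1).

So $(t,U,V)$ stays in the compact set defined by $t\le T$, orthonormality and $\theta_i\le\vartheta_i^\varepsilon(t)$. On this set $U^TCV$ is invertible by Lemma 3.1, so the solution exists up to $T$. Letting $\varepsilon\to0$ gives $\theta_i\le\vartheta_i$. The uniform rotation attains equality, so $\Theta_i=\theta_i^*$. ∎

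## APPENDIX C
## PROOF OF THEOREM 4.1

Let $G(\xi)=\xi-\arctan(\eta\tan\xi)$ and $\psi_i=\arctan\omega_i$. Then $G(\psi_i)=\psi_i-\delta_i$, and

$$G'(\xi)=\frac{\beta(1-\eta\tan^2\xi)}{1+\eta^2\tan^2\xi}.$$

The hypothesis makes $G$ nondecreasing on $[0,\psi_i]$. Also $G\le0$ on $(-\pi/2,0]$. Hence

$$G(\xi)\le G(\psi_i)\qquad(-\pi/2<\xi\le\psi_i).\tag{C.1}$$

Let $P$ be the orthogonal projector on $\mathcal U$. For orthonormal $U$ we have $PX=U$, so the updated subspace is $(\beta P+\eta I)C\mathcal V$.

**Lemma C.1:** Let $\psi$ be $\psi_1$ or $\psi_2$. Let $\phi\ge0$, $\theta=\phi+\psi$ and $\theta+\phi<\pi/2$. If $\angle(\mathcal U,\mathcal L)\le\theta$ and $\angle(z,\mathcal L)\le\phi$, then $y=(\beta P+\eta I)z$ satisfies $\angle(y,\mathcal L)\le\phi+G(\psi)$.

*Proof:* Since $\angle(z,\mathcal U)<\pi/2$, we can scale $z$ so that $z=u+tw$, where $t\ge0$ and $u\in\mathcal U$, $w\perp\mathcal U$ are unit vectors. Then $y=u+\eta tw=\beta u+\eta z$.

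If $t\le\tan\psi$, the angle between $y$ and $z$ is $G(\arctan t)\le G(\psi)$, and the claim follows.

For $t\ge\tan\psi$, use the identity

$$|y_\perp|^2=\beta|u_\perp|^2+\eta|z_\perp|^2-\beta\eta t^2|w_\perp|^2$$

together with the three bounds

$$|u_\perp|\le\sin\theta,\qquad|z_\perp|^2\le(1+t^2)\sin^2\phi,\qquad|w_\perp|\ge\cos\theta.$$

They give

$$\sin^2\angle(y,\mathcal L)\le F(t)=\frac{A+B\eta^2t^2}{1+\eta^2t^2},$$

where $A=\beta\sin^2\theta+\eta\sin^2\phi$ and $B=(\sin^2\phi-\beta\cos^2\theta)/\eta$.

Since $\sin\phi\le\cos\theta$ and $\phi\le\theta$, we have $B\le\sin^2\phi\le A$. Thus $F(t)\le F(\tan\psi)$. To evaluate the latter, take $\mathcal L$ to be a line in a plane, with $u$ and $z$ at angles $\theta$ and $\phi$ on the same side of it. Then $t=\tan\psi$ and all three bounds are equalities. Hence $F(\tan\psi)=\sin^2(\phi+G(\psi))$. ∎

*Sufficiency.* Assume (1), and suppose that $\theta_i(k)<\theta_i^*$ for both $i$. Set

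$$\phi=\max\{h(\theta_2(k)),\ \theta_1(k)-\psi_1\},\qquad\theta=\phi+\psi_1.$$

Then $\phi<h(\theta_2^*)$ and $\theta<\theta_1^*$, so $\theta+\phi<\pi/2$ by Fact 2.1. The step is defined by Lemma 3.1. Lemma C.1 and Property 2.1 give

$$\theta_1(k+1)\le\phi+G(\psi_1)+\delta_1=\theta<\theta_1^*.$$

The other side is symmetric. By induction, lock is kept and $\Theta_i\le\theta_i^*$.

*Necessity.* Assume lock is kept. By Fact 2.2, the lags under uniform rotation stay in $[0,\Theta_i]$ and satisfy

$$\vartheta_1(k+1)=\vartheta_1(k)+\delta_1-\arctan(\eta\tan\xi_1(k))=h(\vartheta_2(k))+G(\xi_1(k))+\delta_1,$$

and the symmetric equation.

Suppose $\xi_i(k)\le\psi_i$ for both $i$, as is true at $k=0$. The first expression shows that neither lag decreases. The second expression and (C.1) then give $\xi_i(k+1)\le\psi_i$. So the lags increase to a limit in $[0,\pi/2)^2$, and this limit solves (2). By Fact 2.1, (1) holds and $\Theta_i\ge\theta_i^*$. ∎

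## APPENDIX D
## PROOF OF THEOREM 4.2

Say that $U$ has *bounds $(a,b,\rho)$ relative to $\mathcal L$* if every $u=Uq$ with $|q|=1$ satisfies

$$|u_\parallel|\ge a,\qquad|u_\perp|\le b,\qquad|u|\le\rho.$$

These bounds imply $\tan\angle(\mathcal U,\mathcal L)\le b/a$. They hold initially whenever $a\le1\le\rho$.

**Lemma D.1:** Let $\eta\le1/2$, $a,e>0$ and $0<b\le\rho$. Let $U$ have bounds $(a,b,\rho)$ relative to $\mathcal L$. Let $C\mathcal V$ have dimension $r$, with $\tan\angle(C\mathcal V,\mathcal L)\le e$. Suppose that $0<\delta<\pi/2$ and

$$\eta e^2\le\beta(a^2-b^2e^2),\tag{D.1}$$

$$\rho^2\ge1+\frac\eta{2-\eta}\left[\frac{1+e^2}{(a-be)^2}-1\right],\tag{D.2}$$

$$\beta b+\frac{\eta e}{a+be}\le b\cos\delta-\sqrt{\rho^2-b^2}\,\sin\delta,\tag{D.3}$$

$$(a+b\sin\delta)^2\le(1-2\eta)a^2+\frac{2\eta a}{a+be}.\tag{D.4}$$

Then $\beta U+\eta X$ is defined and has bounds $(a,b,\rho)$ relative to every $\mathcal L'$ with $\angle(\mathcal L,\mathcal L')\le\delta$.

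*Proof:* Condition (D.1) implies $be<a$, so Lemma 3.1 applies. Put $y=\beta u+\eta x$. Since $u^Tx=1$, the first bound of (8) and (D.2) give

$$|y|^2\le\beta^2\rho^2+2\beta\eta+\eta^2\frac{1+e^2}{(a-be)^2}\le\rho^2.$$

The second bound of (8) gives

$$|y_\perp|^2\le\beta^2b^2+2\beta\eta p+\eta^2e^2\frac{1-2p}{a^2-b^2e^2}.$$

By (D.1), the right side is nondecreasing in $p$. At $p=be/(a+be)$ it is the square of the left side of (D.3). So $|y_\perp|$ is at most the right side of (D.3).

Next, by (8) and (D.4),

$$|y_\parallel|^2=(1-2\eta)|u_\parallel|^2+2\eta(1-p)+\eta^2|x_\parallel-u_\parallel|^2\ge(a+b\sin\delta)^2.$$

Let $a'$ and $b'$ be the lengths of the projections of $y$ on $\mathcal L'$ and its complement. Property 2.1 gives $|y_\perp|\ge b'\cos\delta-a'\sin\delta$. If $b'>b$, then $a'<\sqrt{\rho^2-b^2}$, contradicting the bound on $|y_\perp|$. Hence $b'\le b$. Finally, $|y_\parallel|\le a'+b'\sin\delta$ gives $a'\ge a$. ∎

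A useful special case is $a=\cos\theta$, $b=\sin\theta$, $e=\tan\phi$, with equality in (D.2). With $w=\tan(\theta-\phi)$, we have $1/(a+be)=a+wb$ and $e/(a+be)=b-wa$. Condition (D.3) becomes

$$\sin\delta\left[\sqrt{1+\frac\eta{2-\eta}\,\frac{\tan^2(\theta+\phi)}{\cos^2\theta}}+\tan\theta\tan\frac\delta2\right]\le\eta\tan(\theta-\phi).\tag{D.5}$$

Condition (D.4) becomes $\sin\delta\,(1+\frac12\tan\theta\sin\delta)\le\eta w$, which follows from (D.5).

*Part 1.* Suppose (1) is strict. Choose $\omega_i'>\omega_i$ for which it is still strict, and let $\theta_i'$ be the corresponding angles (3). Use the special case with $(\theta,\phi)=(\theta_1',h(\theta_2'))$ for $U$, and symmetrically for $V$.

For small $\eta$, (D.1) holds. So does (D.5), whose two sides are $\eta\omega_i+o(\eta)$ and $\eta\omega_i'$. Induction with Property 2.2 gives lock and $\Theta_i\le\theta_i'$. Letting $\omega_i'\downarrow\omega_i$ gives $\limsup_{\eta\to0}\Theta_i\le\theta_i^*$.

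On the uniform rotation, (5) is Euler's method for (4), and it converges on compact time intervals. Hence $\liminf_{\eta\to0}\Theta_i\ge\theta_i^*$.

If (1) fails, Appendix B shows that the flow reaches lags in $(0,\pi/2)$ with $\gamma\tan\vartheta_1\tan\vartheta_2>1$. So does (5) for small $\eta$. At that step, replace the entry $\gamma$ in (6) by $-\cot\vartheta_1\cot\vartheta_2$. The data remain admissible, and $U^TCV$ is singular.

*Part 2, sufficiency.* Let $s=\eta+\gamma$. The hypothesis gives $\sin\delta\le\eta/(10\sqrt s)\le\sqrt\eta/10$. We use the same bounds for both networks.

If $s\ge1/12$, use the special case with $\tan\theta=1/2$ and $e=\gamma/2$. Condition (D.1) holds because $e^2\le1/4$ and $a^2-b^2e^2\ge3/4$. Since $\tan(\theta+\phi)\le4/3$, the bracket in (D.5) is at most $\sqrt{47/27}+0.036<1.36$. Also $\tan(\theta-\phi)=2(1-\gamma)/(4+\gamma)$. So (D.5) holds if $1.36(4+\gamma)/\sqrt s\le20$. This is true because $(4+s)/\sqrt s<14.2$ on $[1/12,3/2]$.

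If $s<1/12$, take $a=2\sqrt s$, $b=\rho=\sqrt2$ and $e=a/(2b)$. Then $e\ge\gamma b/a$, as the induction with Property 2.2 requires. The four conditions hold as follows.

- (D.1) holds because $e^2=s/2$ and $a^2-b^2e^2=3s$.
- The right side of (D.2) is at most $1+\eta/s\le2$.
- (D.3) reads $1-5\eta/6\le\cos\delta$, and $\cos\delta\ge1-\eta/100$.
- (D.4) holds because $2ab\sin\delta+2\sin^2\delta<0.6\eta<2\eta(2/3-4s)$.

In both cases Lemma D.1 gives lock by induction.

*Part 2, necessity.* Assume lock is kept, and use the uniform rotation. By symmetry, the two lags have a common value $\vartheta_k\in[0,\pi/2)$, and $|u|=|v|=\rho_k$. By (7), the angle $\tau_k$ through which $u$ turns satisfies

$$\rho_{k+1}\exp(j\tau_k)=\beta\rho_k+\frac\eta{\rho_k}(1+jw_k),\qquad0\le w_k=\frac{(1-\gamma)\tan\vartheta_k}{1+\gamma\tan^2\vartheta_k}\le\frac{1-\gamma}{2\sqrt\gamma}.$$

Since $\eta\le1/2$, induction gives $\rho_k\ge1$. It follows that $\rho_k$ is bounded, $\tan\tau_k\le\eta w_k$ and $\cos\tau_k\ge\beta\rho_k/\rho_{k+1}$.

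The averages of $\tau_k$ tend to $\delta$, because the lag is bounded. Using also the concavity of $\ln\cos$, we obtain

$$\tan\delta\le\frac{\eta(1-\gamma)}{2\sqrt\gamma},\qquad\cos\delta\ge\beta.\tag{D.6}$$

The second inequality gives $\sin^2\delta\le2\eta$. Therefore

$$\frac{\eta^2(1-\gamma)^2}{\sin^2\delta}\ge\max\left\{4\gamma,\ \frac{\eta(1-\gamma)^2}2\right\}\ge\frac{\eta+\gamma}4,$$

which is $\sin\delta\le2\Delta$. ∎

## APPENDIX E
## PROOF OF THEOREM 5.1

*Step 1: The target angles.* Starting from $\vartheta_i(0)=0$, define

$$\phi_1(k)=\min\{\vartheta_1(k),h(\vartheta_2(k))\},\qquad\vartheta_1(k+1)=\min\{\pi/2,\ \phi_1(k)+\delta_1\},$$

and symmetrically for the other index. The recursion is monotone, so the angles increase to a fixed point. Since $\delta_i>0$, a fixed point in $[0,\pi/2)^2$ must solve (2).

If (1) holds, the sequence is bounded by $\theta^*$ and hence tends to it. Otherwise some component tends to $\pi/2$. Let $K$ be the first time at which the $\vartheta_i$ satisfy the relevant conclusion of the theorem with $\varepsilon/2$ in place of $\varepsilon$. Both angles are below $\pi/2$ before time $K$. Put $r_0=2^K$, or $r_0=1$ for equal speeds.

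*Step 2: A deterministic sequence.* We construct admissible matrices $D(k)$ of order $d=r(K+2)$. Starting from $\mathcal A_0=\mathcal L(0)$ and $\mathcal B_0=\mathcal R(0)$, put

$$\mathcal A_{k+1}=\mathcal A_k+D(k)\mathcal B_k,\qquad\mathcal B_{k+1}=\mathcal B_k+D(k)^T\mathcal A_k.$$

We want $\mathcal L(K)$ to contain a vector at angle $\vartheta_1(K)$ from $\mathcal A_K$, and likewise on the right.

Split each side into $r$ orthogonal blocks of dimension $K+2$. Each block contains one unit vector, its *feature*, and the features span the PSS. Each $D(k)$ pairs left blocks with right blocks. The spaces $\mathcal A_k,\mathcal B_k$ will be direct sums over the blocks, with dimension at most $k+1$ in each block.

We designate equally many *active* features on the two sides. Active left features are at angle $\vartheta_1(k)$ from $\mathcal A_k$, and active right features are at angle $\vartheta_2(k)$ from $\mathcal B_k$. Initially all features are active. At each step, pair active features with active ones, and pair the rest arbitrarily. For an inactive pair $(l,l')$, and for every pair at $k=0$, use the block $ll'^T$.

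Consider an active pair $(l,l')$ with $1\le k<K$, and put $t_i=\tan\vartheta_i(k)>0$. The projection of $l$ on $\mathcal A_k$ is proportional to $u=l+t_1w$, where $w\perp l$ is a unit vector. Choose a unit $f$ in the same block, orthogonal to $l$ and $\mathcal A_k$. Define $v=l'+t_2w'$ and $f'$ likewise on the right. Use the block

$$ll'^T+\mu\,[w\ \ f]\begin{pmatrix}c&s\\s&-c\end{pmatrix}[w'\ \ f']^T,\qquad c^2+s^2=1,\quad0\le\mu\le\gamma.$$

Its nonzero singular values are among $1,\mu,\mu$. Vectors of $\mathcal B_k$ orthogonal to $v$ are orthogonal to $l',w',f'$. So the block adds only the left vector

$$x=l+\mu t_2(cw+sf),$$

and similarly only one right vector.

To keep $l$ active, take $\mu=\tan\phi_1(k)/t_2\le\gamma$ and $c=\tan\phi_1(k)/t_1\le1$. Then

$$u^Tx=x^Tx=1+\tan^2\phi_1(k),\qquad l^Tu=l^Tx=1.$$

Hence $l-x/|x|^2$ is orthogonal to $u$ and $x$. It is also orthogonal to $\mathcal A_k\cap u^\perp$, which is orthogonal to $l,w,f$. Thus $\angle(l,\mathcal A_{k+1})=\phi_1(k)$. This equality also holds at $k=0$, where both sides vanish.

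Now turn $l$, within its block, directly away from $\mathcal A_{k+1}$ until the angle is $\vartheta_1(k+1)$. The turn is at most $\delta_1$.

The symmetric choice of $\mu,c$ keeps $l'$ active instead. Use each choice for half of the active pairs, rounding down, and leave all other features fixed. Since $r\ge2^K$, an active feature remains on each side at time $K$. For equal speeds the two choices coincide, so all features stay active and any $r$ suffices. For $k\ge K$, keep the features fixed and use the blocks $ll'^T$.

*Step 3: Hiding the sequence.* Let $S_0,\dots,S_{K-1}$ be diagonal sign matrices of order $N-d$, in which the $2^K$ joint sign patterns occur equally often, up to rounding. Put $S_k=0$ for $k\ge K$. Set

$$\tilde D(k)=D(k)\oplus\gamma S_k,\qquad C(k)=O_1\tilde D(k)O_2^T,$$

where $O_1,O_2$ are independent uniform orthogonal matrices fixing $\mathcal L(0)$ and $\mathcal R(0)$ pointwise. This sequence is admissible.

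We disclose to the tracker the restrictions of $O_1,O_2$ to growing subspaces $\mathcal P,\mathcal Q$, initially $\mathcal A_0,\mathcal B_0$. Each disclosure is the value of $O_i$ or $O_i^T$ at a vector that is already known. By invariance of the uniform law, the $O_i$ therefore remain conditionally independent and uniform subject to their disclosed restrictions.

Step $k$ has two stages.

1. Take in turn the tracker's left queries and a basis of $\mathcal U(k)$. If such a vector has a nonzero component orthogonal to $O_1\mathcal P$, normalize that component and disclose its preimage under $O_1$. The preimage is uniform on the unit sphere of $\mathcal P^\perp$. It can thus be generated by projecting and normalizing a fresh standard Gaussian vector $g$, which enlarges $\mathcal P$ to $\mathcal P+\operatorname{span}g$. Do the same on the right.
2. Simultaneously enlarge $\mathcal P$ by $\tilde D(k)\mathcal Q$ and $\mathcal Q$ by $\tilde D(k)^T\mathcal P$, and disclose the new restrictions. These determine all the answers at step $k$.

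By induction,

$$O_1^T\mathcal U(K)\subset\mathcal A_K+\mathcal W,$$

where $\mathcal W$ is spanned by alternating products

$$\tilde D(k_m)\tilde D(k_{m-1})^T\cdots g,\qquad K>k_m>\dots>k_1\ge0,\quad m\ge0.$$

Here $g$ ranges over $2(\nu+r)(K+1)$ independent Gaussian vectors, taken from the left side for even $m$ and from the right side for odd $m$.

The number of these products does not depend on $N$. Neither does the joint law of their first $d$ coordinates. Their remaining coordinates are $\gamma^mS_{k_m}\cdots S_{k_1}$ applied to the remaining coordinates of $g$. Every nonempty product of distinct $S_k$ has trace at most $2^K$ in modulus. By the law of large numbers, the Gram matrix of the products, divided by $N$, tends in probability to a positive diagonal matrix.

Consequently, the largest component in $\mathbb R^d$ of a unit vector of $\mathcal W$ tends to zero in probability. For the active left feature $l\in\mathbb R^d$ at time $K$, this gives

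$$\theta_1(K)\ge\angle(l,\mathcal A_K+\mathcal W)\longrightarrow\angle(l,\mathcal A_K)=\vartheta_1(K).$$

The convergence is uniform over trackers, since $\mathcal W$ depends only on the Gaussian vectors. The same argument applies on the right, and the choice of $K$ finishes the proof. ∎

## REFERENCES

[1] D.-Z. Feng, X.-D. Zhang, and Z. Bao, "A neural network learning for adaptively extracting cross-correlation features between two high-dimensional data streams," *IEEE Trans. Neural Netw.*, vol. 15, no. 6, 2004.

[2] K. I. Diamantaras and S.-Y. Kung, "Cross-correlation neural network models," *IEEE Trans. Signal Process.*, vol. 42, no. 11, 1994.

[3] Y. Miao and Y. Hua, "Fast subspace tracking and neural network learning by a novel information criterion," *IEEE Trans. Signal Process.*, vol. 46, no. 7, 1998.

[4] D. Bienstock, M. Jeong, A. Shukla, and S.-Y. Yun, "Robust streaming PCA," in *Proc. NeurIPS*, 2022, arXiv:1902.03223.

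[5] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Proc. NIPS*, 2014.

[6] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler, "GREAT: Grassmannian recursive algorithm for tracking & online system identification," arXiv:2412.09052.

[7] J. Chen and Z. Ma, "Accelerating zeroth-order spectral optimization with partial orthogonalization from power iteration," arXiv:2605.09034.

[8] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

[9] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed. Baltimore, MD: Johns Hopkins Univ. Press, 2013.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[11] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in *Proc. IEEE FOCS*, 2023.
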